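# On the Sign of the Bias and the Mean Square Error of Kernel Estimates of Variable Order

Claude

*Autonomous unpublished manuscript*

We study the minimum variance and the optimal polynomial kernels when order and bandwidth are chosen in the best way for the given function and point. For a $\mathcal C^2$ function, at almost every point the bias takes both signs at arbitrarily large orders, unless the function agrees on the smoothing window with an entire function of exponential type. This is a version, for sets of positive measure, of Widder's theorem on completely convex functions. As a consequence, the best Mean Square Error is of order $n^{-1}$ at almost every point, unless the function is quasi-analytic in Bernstein's sense inside the window. If consecutive orders may be mixed, only entire functions of exponential type can be exceptions, and Müller's bound $O(\log n/(n\log\log n))$ holds almost everywhere for every $\mathcal C^2$ function, with a sharp constant. For merely continuous functions, convergence can be arbitrarily slow on a set of positive measure.

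## 1. Introduction

A kernel estimate of a curve depends on a bandwidth and on the order of the kernel. The classical theory fixes the order, and its rate of convergence is limited by the order and by the smoothness of the curve. We ask how small the Mean Square Error (MSE) at a point can be made when both parameters are free.

For even $k\ge2$, let $K_k$ be the minimum variance kernel $\mathscr S_k$ or the optimal kernel $\psi_k$ of order $k$ on $[-1,1]$; see [8] and (3) below. One of the two families is fixed throughout. For $g\in\mathcal C([0,1])$ and $0<b\le\min(t,1-t)$, the bias and the MSE at $t$ are

$$\beta_k(t,b)=\int_{-1}^1K_k(x)\,g(t+bx)\,dx-g(t),\tag{1}$$

$$\mathrm{MSE}_n(k,b)=\beta_k(t,b)^2+\frac{\sigma^2}{nb}V(K_k),\qquad V(K)=\int K^2.\tag{2}$$

Formula (2) is exact when $g$ is observed in white noise of intensity $\sigma^2/n>0$. For Lipschitz $g$, it also gives the MSE in the fixed design model $Y_i=g(i/n)+\varepsilon_i$ up to a factor $1+o(1)$, in the range described in Section 4.

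The order becomes a continuous parameter if we put

$$K_\kappa=(1-\theta)K_k+\theta K_{k+2},\qquad \kappa=k+2\theta,\quad 0\le\theta\le1,$$

as in the mixed-degree local regression of Cleveland and Loader [4]. Given a maximal bandwidth $0<s\le\min(t,1-t)$, let $R_n(t,s)$ be the infimum of (2) over even orders and $0<b\le s$. Let $R_n^*(t,s)$ be the same infimum over real orders $\kappa\ge2$.

Müller [12] studied the first of these problems for $g\in\mathcal C^\infty$. He found that the rate $n^{-1}$ is attained exactly when the bias vanishes for some fixed pair $(k,b)$, as it does for polynomials, and he regarded this case as exceptional. When the derivatives entering the bias stay between two positive constants, he obtained the rate $\log n/(n\log\log n)$ by letting $k\to\infty$. This leaves two questions: which functions satisfy the condition for the rate $n^{-1}$, and what happens for the others?

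Call $t$ a *regular point* of $g$ if

$$g(t+x)+g(t-x)-2g(t)=O(|x|^{1+\eta})\qquad\text{for some }\eta>0.$$

Every interior point is regular if $g\in\mathcal C^2$. For a compact interval $I$, let $\mathcal E(I)$ consist of the restrictions to $I$ of entire functions of exponential type. Let $\mathcal Q(I)\supset\mathcal E(I)$ be Bernstein's quasi-analytic class [1]: $g\in\mathcal Q(I)$ if, for some $\theta<1$ and infinitely many $k$, some polynomial of degree at most $k$ is uniformly within $\theta^k$ of $g$ on $I$. We prove the following at almost every regular point of a continuous function $g$.

* Unless $g\in\mathcal E([t-s,t+s])$, the bias takes both signs at arbitrarily large orders (Theorem 1).
* With the same exception, $R_n^*\asymp n^{-1}$. In all cases $R_n^*=O(\log n/(n\log\log n))$, and we find the best constant (Theorem 2).
* If $g$ is Lipschitz, then $R_n\asymp n^{-1}$ unless $g\in\mathcal Q([t-a,t+a])$ for every $a<s$. In either case $R_n=O(\log n/n)$ along a subsequence (Theorem 3).

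Thus Müller's condition is the rule. Among $\mathcal C^2$ functions, only those with very good polynomial approximations can violate it on a set of positive measure. Theorem 4 shows that quasi-analytic cannot be replaced by analytic, and that regularity cannot be dropped.

Bandwidths that annihilate the bias of a nonnegative kernel were studied by Hazelton [9] and by Sain and Scott [15], who obtain the rate $n^{-1}$ where a density is convex; see also Devroye and Lugosi [7]. Bias reduction by adjusting a moment of the kernel is treated in [13]. Our results impose no condition on the shape of the function. For the integrated error of kernel density estimates, the rate $n^{-1}$ requires a compactly supported characteristic function [3, 6]. Corollary 1 shows that these densities play the opposite role in the pointwise problem.

On the analytic side, the closest result is Widder's theorem [19]: if $(-1)^jg^{(2j)}\ge0$ on an interval for all $j$, then $g$ is entire of exponential type. Related theorems are in [1, 2, 14]. They use signs or sign changes of derivatives on a whole interval. Theorem 1 contains Widder's theorem, but it needs information only at a set of points of positive measure, and it does not assume that higher derivatives exist.

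As in [12], the best pair $(k,b)$ depends on $g$ and $t$. Our bounds are not uniform in $g$, and by Stone's lower bound [16] no data-based rule attains these rates uniformly over a ball of $\mathcal C^2$. For minimax rates over infinitely smooth classes, see [20].

Section 2 collects properties of the kernels, and Section 3 proves the theorem on sign changes. The rates are derived in Section 4, and their sharpness is shown in Section 5.

## 2. Properties of the Two Classes of Kernels

Put $\mu=0$ for $\mathscr S_k$ and $\mu=1$ for $\psi_k$. Let $\lambda=\mu+\frac12$ and $w(x)=(1-x^2)^\mu$, and let $\varphi_j$ be the orthonormal polynomials for $w$. They are multiples of the Gegenbauer polynomials $C_j=C_j^{\lambda}$, whose standard properties we take from [17]. The kernel $K_k$ is $w$ times a polynomial of degree less than $k$, and it reproduces such polynomials at $0$. Hence

$$K_k(x)=w(x)\sum_{j<k}\varphi_j(0)\varphi_j(x).\tag{3}$$

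With $B_k=\int K_k(x)x^k\,dx$, Lemma 2 of [12] gives

$$V(K_k)\sim k/\pi,\qquad |B_k|\asymp2^{-k}.\tag{4}$$

The first relation extends to real orders, by convexity of $V$ and minimality of $V(\mathscr S_k)$.

Below, $k$ and $q$ are even, $l$ is odd, and $e_l=C_l/C_l'(0)$. We write $\beta_k[F]$ for (1) with $F$ in place of $g$. The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $\rho_k$ be the probability density on $[-1,1]$ proportional to $(1-x^2)^{k-1+\mu}$. Then $(-1)^{k/2}B_k<0$, and*

$$xK_k(x)=K_k(0)\,w(x)\,e_{k-1}(x)=-\frac{B_k}{(k-1)!}\,\rho_k^{(k-1)}(x).\tag{5}$$

*If $2\le q\le k$ and $g\in\mathcal C^q([t-b,t+b])$, then*

$$\beta_k(t,b)=\frac{B_kb^q}{(k-1)!}\int_0^1u^{q-1}\int_{-1}^1\rho_k^{(k-q)}(x)\,g^{(q)}(t+bux)\,dx\,du.\tag{6}$$

*In particular, there is a symmetric random variable $X_k$ with $|X_k|\le1$ and $EX_k^2\le1/(2k)$ such that, for $g\in\mathcal C^k$,*

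$$\beta_k(t,b)=\frac{B_kb^k}{k!}\,E\,g^{(k)}(t+bX_k).\tag{7}$$

*Proof.* The polynomial $xK_k/w$ has degree at most $k-1$ and is orthogonal to all polynomials of degree at most $k-2$. Its derivative at $0$ is $K_k(0)>0$. This gives the first equality in (5). The second is Rodrigues' formula, with the constant found by integration against $x^{k-1}$. Differentiating (5) at $0$ gives the sign of $B_k$.

Insert (5) into $\beta_k=b\int_0^1\!\int xK_k(x)g'(t+bux)\,dx\,du$ and integrate by parts $q-1$ times. This gives (6). For (7), let $X_k$ be the product of independent variables with densities $ku^{k-1}$ and $\rho_k$. ∎

**Lemma 2.** *Let $g$ be continuous, $k^*=k+2\mu+1$, and $W(b)=\int_0^1\beta_k(t,bu)u^{k^*-1}du$. Then*

$$\beta_k(t,b)=bW'+k^*W,\qquad \frac{k}{k^*}\,\beta_{k+2}(t,b)=kW-bW'.\tag{8}$$

*Proof.* The first identity follows by differentiating $b^{k^*}W(b)$. The function $I_k(p)=2\int_0^1K_k(x)x^pdx$ is rational, and $I_k(0)=1$. For even $p\ge k$, formula (6) with $q=k$ shows that $I_k(p)$ is a constant multiple of

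$$\frac{(p-1)!}{(p-k)!}\,\frac{\Gamma((p-k+1)/2)}{\Gamma((p+k^*)/2)}.$$

So $I_{k+2}(p)/I_k(p)$ is a constant multiple of $(k-p)/(k^*+p)$. Setting $p=0$ shows that the constant is $k^*/k$. Therefore $(k/k^*)\beta_{k+2}=(k+k^*)W-\beta_k$ for polynomials $g$, and by uniform approximation for continuous $g$. ∎

For $p\le l$ put $\omega_{l,p}^2=(l-p)(l+p+2\lambda)$, so that $l-p\le\omega_{l,p}\le l+\lambda$. For $0\le q<l$ put

$$c_{l,q}=\prod_{p\text{ odd},\ 0<p<q}\omega_{l,p}^2,\qquad Z_{l,q}=(-1)^{q/2}e_l^{(q)}/c_{l,q}.$$

**Lemma 3.** *The polynomial $Z_{l,q}$ is odd, and $Z_{l,q}'(0)=1$. For $|x|<1$ and odd $j$,*

$$|Z_{l,q}(x)|\le\frac{(1-x^2)^{-\lambda-q}}{l-q},\qquad |Z_{l,q}^{(j)}(x)|\le(l+\lambda)^{j-1}(1-x^2)^{-\lambda-q-j}.\tag{9}$$

*If $N/(q+1)\to\infty$, then $lZ_{l,q}(z/N)-\sin(lz/N)\to0$, uniformly for $z$ in compact subsets of $\mathbb C$ and $l/N$ in compact subsets of $(0,\infty)$.*

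*Proof.* The function $y=e_l^{(p)}$ satisfies

$$(1-x^2)y''-(2\lambda+2p+1)xy'+\omega_{l,p}^2\,y=0.$$

Hence $e_l^{(p+2)}(0)=-\omega_{l,p}^2e_l^{(p)}(0)$, which determines the Taylor coefficients of $Z_{l,q}$. The normalization and the bounds (9) at $x=0$ follow. The last assertion follows by dominated convergence of the Taylor series.

For $p<l$, Sonin's function $S=y^2+(1-x^2)y'^2/\omega_{l,p}^2$ satisfies

$$S'=\frac{4(\lambda+p)x\,y'^2}{\omega_{l,p}^2}\le\frac{4(\lambda+p)x}{1-x^2}\,S\qquad(0\le x<1).$$

Thus $|y(x)|\le S(0)^{1/2}(1-x^2)^{-\lambda-p}$. Take $p=q$ and $p=q+j$ to obtain (9). If $q+j\ge l$, the derivative in question is constant. ∎

## 3. Sign Changes of the Bias

Biases of one sign at a point give a Gegenbauer series with positive coefficients. If the function is too rough, positivity lets us magnify it near that point and obtain a limit that is not a polynomial. Biases of the same sign at most nearby points then make a derivative of the limit nonnegative and concave on the whole line, which is a contradiction. The use of symmetric pairs around a density point comes from the Marcinkiewicz–Zygmund theory of trigonometric series [21]. The scales are chosen by the following standard form of Pólya's peak lemma.

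**Lemma 4.** *Let $u_i\ge0$ and $0<r_1<r_2$. Suppose that $u_ir_1^i\to0$ and that $u_ir_2^i$ is unbounded. Then there are arbitrarily large $j$ with $u_j>0$ such that $u_ir_1^i\le u_jr_1^j$ for $i\ge j$ and $u_ir_2^i\le u_jr_2^j$ for $i\le j$.*

*Proof.* Take a large $j_0$ at which $u_ir_2^i$ exceeds all its earlier values. Let $j$ maximize $u_ir_1^i$ over $i\ge j_0$. ∎

In Lemmas 5–7, $F$ is even and continuous on $[-1,1]$, and $F(x)=O(|x|^{1+\eta})$ with $0<\eta<1$. We assume that, for some even $k_0$ and all $k\ge k_0$,

$$\beta_k[F](0,1)\le0,\qquad \beta_k[F](x,b)\le0\quad(x\in A,\ 0<b\le\tfrac12).\tag{10}$$

Here $A\subset[-\frac12,\frac12]$ is a set with $\operatorname{dist}(x,A)=o(|x|)$ as $x\to0$.

Expand the odd continuous function $H(x)=F(x)/x$ in $L^2(w)$ as

$$H=-\sum_l\gamma_le_l.\tag{11}$$

By (5) and (10), $\gamma_l\ge0$ for $l\ge k_0-1$. Deleting the other terms changes $F$ by a polynomial of degree less than $k_0$ and preserves the assumptions. We may therefore suppose that all $\gamma_l\ge0$.

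Put $a_{l,q}=\gamma_lc_{l,q}/l$ for $l>q$, and $a_{l,q}=0$ otherwise. For $N=1,2,4,\dots$ define

$$m_q(N)=\sum_{N\le l<2N}a_{l,q}.$$

**Lemma 5.** *We have $m_0(N)=O(N^{-\eta})$, and (11) converges locally uniformly in $(-1,1)$.*

*Proof.* We use $\int C_l^2w\asymp l^{2\lambda-2}$ and $(-1)^{(l-1)/2}C_l'(0)\asymp l^\lambda$. They show that $i^l\int HC_lw$ equals $-i$ times a nonnegative number comparable to $a_{l,0}l^{\lambda-1}$. Integrate

$$\sum_jC_j(x)(ir)^j=(1-r^2-2irx)^{-\lambda}$$

against $Hw$, and apply $(r\,d/dr)^2$. For $\frac12\le r<1$ we obtain

$$\sum_la_{l,0}\,l^{\lambda+1}r^l\le C\int_{-1}^1\frac{|x|^\eta\,dx}{(1-r+|x|)^{\lambda+2}}\le C(1-r)^{\eta-\lambda-1}.$$

Take $r=1-1/N$. The convergence of (11) now follows from (9). ∎

**Lemma 6.** *We have $m_0(N)=O(N^{-\alpha})$ for every $\alpha$. Moreover, $F\in\mathcal C^\infty((-1,1))$ and $F$ is analytic at $0$.*

*Proof.* Let $\alpha_0\ge\eta$ be the supremum of the exponents $\alpha$ with $m_0(N)=O(N^{-\alpha})$. If $\alpha_0=\infty$, then (9) allows termwise differentiation of (11) to every order. In that case $F$ is smooth and

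$$H^{(q)}=-(-1)^{q/2}\sum_{l>q}a_{l,q}\,lZ_{l,q}.\tag{12}$$

For $q=0$, (12) holds in any case. Suppose that the lemma is false.

*Step 1: choice of scales.* We find $0<\alpha\le\alpha'$ and a sequence of pairs $(q,N)$ for which (12) holds, $m_q(N)>0$, $N/(q+1)\to\infty$, and

$$m_q(2^iN)\le2^{-\alpha i}m_q(N),\qquad m_q(2^{-i}N)\le2^{\alpha'i}m_q(N)\tag{13}$$

for all $i\ge0$ for which the terms are defined. Along the sequence, either $q=0$ throughout or $q\to\infty$.

If $\alpha_0<\infty$, take $q=0$ and $0<\alpha<\alpha_0<\alpha'$, and apply Lemma 4 to $u_i=m_0(2^i)$.

If $\alpha_0=\infty$, then $F$ is not analytic at $0$, so infinitely many $\gamma_l$ are positive. Let $N_q$ maximize $Nm_q(N)$, with maximum $D_q>0$. Then (13) holds for $N=N_q$ with $\alpha=\alpha'=1$. It remains to show that $N_q/(q+1)$ is unbounded. Since $a_{l,q+2}\le(l+\lambda)^2a_{l,q}$, we have

$$D_{q+2}\le(2N_{q+2}+\lambda)^2D_q.$$

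If $N_q=O(q+1)$, this gives $D_q\le C^{q+1}q!$. By (9) and (12), for $|x|\le\frac12$,

$$|H^{(q)}(x)|\le(4/3)^{\lambda+q}(q+1)\sum_la_{l,q}\le2(4/3)^{\lambda+q}(q+1)D_q.$$

Taylor's formula would then make $H$ analytic at $0$. So a suitable subsequence of $(q,N_q)$ exists.

*Step 2: a limit that is not a polynomial.* Fix an odd integer $d>\alpha'$. Let $y_l(x)=lZ_{l,q}(x/N)$, and let $T_l$ be its Taylor polynomial at $0$ of degree less than $d$. Let $\chi:(0,\infty)\to[0,1]$ be continuous, equal to $1$ on $(0,\frac12]$ and to $0$ on $[1,\infty)$. Consider the range

$$|x|\le\frac{N}{2\sqrt{q+1}}.\tag{14}$$

There, for large $N$, (9) gives $|y_l|\le C$ for $l\ge N/2$, and $|y_l-T_l|\le C(l/N)^d|x|^d$ for $l\le N$. Consequently

$$|y_l(x)-\chi(l/N)T_l(x)|\le C\min\{1,(l/N)^d\}\,(1+|x|^d).\tag{15}$$

Define

$$\nu_N=\frac1{m_q(N)}\sum_{l>q}a_{l,q}\,\delta_{l/N},\qquad \Psi_N=\frac1{m_q(N)}\sum_{l>q}a_{l,q}\bigl(y_l-\chi(l/N)T_l\bigr).$$

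By (13), the measures $\min\{1,\xi^d\}\,d\nu_N(\xi)$ are bounded and tight on $(0,\infty)$. Along a subsequence, $\nu_N$ converges vaguely to a measure $\nu$, and $\nu([1,2])\ge1$. By (15) and Lemma 3, $|\Psi_N(x)|\le C(1+|x|^d)$ in the range (14), and $\Psi_N$ converges locally uniformly on $\mathbb R$ to

$$\Psi(x)=\int_0^\infty\bigl(\sin\xi x-\chi(\xi)T(\xi x)\bigr)\,d\nu(\xi).$$

Here $T$ is the Taylor polynomial of the sine of degree less than $d$.

Take an odd Schwartz function whose sine transform on $(0,\infty)$ is nonnegative, compactly supported in $(0,\infty)$, and positive on $[1,2]$. It annihilates all polynomials but has a positive integral against $\Psi$. So $\Psi$ is not a polynomial.

From (12) and $F^{(q)}(x)=xH^{(q)}(x)+qH^{(q-1)}(x)$ we obtain, modulo a polynomial of degree at most $d$,

$$F^{(q)}(x/N)=-(-1)^{q/2}\,\frac{(q+1)m_q(N)}{N}\,\Phi_N(x),\qquad \Phi_N(x)=\frac{x\Psi_N(x)+q\int_0^x\Psi_N}{q+1}.\tag{16}$$

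In the range (14), $|\Phi_N(x)|\le C(1+|x|^{d+1})$. The functions $\Phi_N$ converge locally uniformly to $\Phi=x\Psi$ if $q=0$, and to $\Phi=\int_0^x\Psi$ if $q\to\infty$. In neither case is $\Phi$ a polynomial.

*Step 3: signs of the derivatives of $\Phi$.* Let $j$ be even, with $j\ge k_0$ and $j>d$. We claim that, as a distribution on $\mathbb R$,

$$(-1)^{j/2}\Phi^{(j)}\le0.\tag{17}$$

Fix $x\in\mathbb R$ and $h>0$. By the assumption on $A$, there are $x_N\to x$ with $x_N/N\in A$.

If $q=0$, apply (10) at $x_N/N$ with $k=j$ and $b=h/N$. By (16), in the limit $\beta_j[\Phi](x,h)\ge0$. As $h\to0$, $h^{-j}\beta_j[\Phi](\cdot,h)$ tends to $B_j\Phi^{(j)}/j!$ as a distribution. This gives (17).

If $q\to\infty$, apply (10) at $x_N/N$ with $k=q+j$ and $b=h\sqrt k/N$, which tends to $0$. Use (6) and (16), and note that $\rho_k^{(j)}$ annihilates polynomials of degree at most $d$. With $G_k(v)=(1-v^2/k)^{k-1+\mu}$, the result is

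$$(-1)^{j/2}\int_0^1qu^{q-1}\int_{-\sqrt k}^{\sqrt k}G_k^{(j)}(v)\,\Phi_N(x_N+huv)\,dv\,du\le0.$$

The arguments of $\Phi_N$ eventually satisfy (14), because $N/q\to\infty$. The measures $qu^{q-1}du$ concentrate at $1$. Also $G_k^{(j)}(v)\to(e^{-v^2})^{(j)}$, and $|G_k^{(j)}(v)|\le C(1+|v|)^je^{-v^2/2}$ for large $k$. By dominated convergence,

$$(-1)^{j/2}\int_{\mathbb R}(e^{-v^2})^{(j)}\,\Phi(x+hv)\,dv\le0.$$

Dividing by $h^j$ and letting $h\to0$ gives (17) again.

Finally, use (17) for $j$ and for $j+2$. It shows that $-(-1)^{j/2}\Phi^{(j)}$ is nonnegative and concave on $\mathbb R$, hence constant. So $\Phi$ is a polynomial, contrary to Step 2. ∎

**Lemma 7.** *$F\in\mathcal E([-1,1])$.*

*Proof.* Letting $b\to0$ in (7) and (10) gives

$$(-1)^jF^{(2j)}\ge0\quad\text{on }A\cup\{0\}\qquad(2j\ge k_0).\tag{18}$$

Let $f_j=|F^{(2j)}(0)|/(2j)!$. Suppose that the Taylor series of $F$ at $0$ is not entire of exponential type. We claim that there are pairs $(j,r)$ with $j\to\infty$, $j/r\to\infty$, $f_j>0$, and

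$$f_{j+i}\le r^{-2i}f_j\quad(i\ge0),\qquad f_{j-1}\le16r^2f_j.\tag{19}$$

If the radius of convergence is finite, call it $2r$ and use Lemma 4 with $r_1=r^2$ and $r_2=16r^2$. Otherwise, let $j=j(r)$ maximize $f_jr^{2j}$, with maximum $M(r)$. Then (19) holds, and $M(2r)\le4^{j(2r)}M(r)$. If $j(r)=O(r)$, it follows that $\log M(r)=O(r)$, which we have excluded. This proves the claim.

Put $N=j/r$ and, using the Taylor series of $F$, define

$$U_j(z)=\frac{(-1)^{j-1}N^2F^{(2j-2)}(z/N)}{(2j)!\,f_j}.$$

This function is even. By (18) and (19), $|U_j(0)|\le8$, $U_j''(0)=-1$, and

$$|U_j''(z)|\le\sum_{i\ge0}\binom{2j+2i}{2i}\Bigl(\frac{|z|}j\Bigr)^{2i}\le\Bigl(1-\frac{|z|}j\Bigr)^{-2j-1}\qquad(|z|<j).$$

So a subsequence converges locally uniformly to an entire function $U$. By (18) and the assumption on $A$, we have $U\ge0$ and $U''\le0$ on $\mathbb R$. Then $U$ is constant, contradicting $U''(0)=-1$.

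Hence the Taylor series is of exponential type, and $|H^{(l)}(0)|\le C^l$. All terms of (11) contribute to $H^{(l)}(0)$ with the same sign, so $\gamma_lc_{l,l-1}\le C^l$. Moreover $c_{l,l-1}\ge((l-1)!!)^2\ge(l-1)!$, and $|e_l(z)|\le e^{(l+\lambda)|z|}$ by (9) at $x=0$. Thus (11) converges locally uniformly in $\mathbb C$. So $F$ agrees with an entire function on all of $[-1,1]$, and this function is the sum of the Taylor series. ∎

**Theorem 1.** *Let $g\in\mathcal C([0,1])$. For almost every regular point $t$ and every $0<s\le\min(t,1-t)$, at least one of the following holds:*

(i) *$g\in\mathcal E([t-s,t+s])$;*

(ii) *for every $k_0$, the biases $\beta_k(t,b)$ with $k\ge k_0$ and $0<b\le s$ include both strictly positive and strictly negative numbers.*

*Proof.* It suffices to treat one rational $s$, one $k_0$, and one sign. Indeed, there are countably many such choices, and general $s$ follows from rational $s'\uparrow s$ by the identity theorem. Let $E$ be the closed set of $t\in[s,1-s]$ such that $\beta_k(t,b)\le0$ for all $k\ge k_0$ and $b\le s$. We show that (i) holds at almost every regular point of $E$.

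Let $t$ be a regular density point of $E$. Put

$$F(x)=\tfrac12\bigl(g(t+sx)+g(t-sx)\bigr)-g(t),\qquad A=\{x:\ |x|\le\tfrac12,\ t\pm sx\in E\}.$$

Then $\beta_k[F](x,b)$ is the mean of $\beta_k(t+sx,sb)$ and $\beta_k(t-sx,sb)$, so (10) holds. The set $A$ has density one at $0$. By Lemma 7, the function

$$g_t(y)=g(y)+g(2t-y)$$

belongs to $\mathcal E([t-s,t+s])$.

It remains to pass from $g_t$ to $g$. For an integer $M$, let $E_M'$ be the set of $t\in[s,1-s]$ for which $g_t$ extends from $[t-s,t+s]$ to an entire function bounded by $Me^{M|z|}$. This set is closed, by Montel's theorem. After discarding a null set, we may assume that $t$ is a density point of some $E_M'$.

Let $\varepsilon>0$ be small. By Steinhaus' theorem, there is $0<\delta\le4\varepsilon$ such that each $\tau\in[0,\delta]$ equals $2(t_2-t_1)$ for some $t_1,t_2\in E_M'\cap[t-\varepsilon,t+\varepsilon]$. For $x\in I=[t-s+4\varepsilon,t+s-4\varepsilon]$,

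$$g(x+\tau)-g(x)=g_{t_2}(2t_1-x)-g_{t_1}(2t_1-x).\tag{20}$$

So these differences extend to entire functions bounded by $Ce^{M|z|}$, uniformly in $\tau$. Now write

$$g(x)=\frac1\delta\int_x^{x+\delta}g(y)\,dy-\frac1\delta\int_0^\delta\bigl(g(x+\tau)-g(x)\bigr)\,d\tau.$$

The first term lies in $\mathcal E(I)$, because its derivative does. The second lies in $\mathcal E(I)$ by Montel's theorem applied to its Riemann sums. Thus $g\in\mathcal E(I)$. The entire extension does not depend on $\varepsilon$, and letting $\varepsilon\to0$ gives (i). ∎

By (7), a completely convex function has $\beta_k(t,b)\le0$ for all $t,k,b$. Theorem 1 therefore contains Widder's theorem. Signs of derivatives on a set of positive measure would not suffice, since a nonzero smooth function can vanish to infinite order on such a set.

## 4. Rates of Convergence of Mean Square Error

By (4), $R_n\ge R_n^*\ge c/n$. If $n\,\mathrm{MSE}_n(k,b)$ stays bounded along a sequence with $n\to\infty$, then $k$ is bounded, $b$ is bounded away from $0$, and the bias tends to $0$. Compactness gives Müller's criterion [12, Corollary 1] in the form

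$$R_n(t,s)=O(1/n)\iff\beta_k(t,b)=0\ \text{ for some even }k\text{ and some }0<b\le s.\tag{21}$$

The same holds for $R_n^*$ and real orders.

For Lipschitz $g$, consider the discretized estimate (3) of [12]. The proofs of Lemmas 3 and 4 there show that its bias and variance differ from those in (2) by $O(\sqrt k/n)$ and $O(k^4/(nb)^2)$. For the second bound we use that the polynomial $K_k^2$ is $O(k^3)$ by (4) and Nikolskii's inequality, so that its total variation is $O(k^4)$. This also applies to real orders. The MSE of the discretized estimate is therefore $(1+o(1))\,\mathrm{MSE}_n(k,b)$, uniformly for $k/b\le n^{1/5}$. All choices made in Theorems 2 and 3 lie in this range.

**Theorem 2.** *Let $g\in\mathcal C([0,1])$. For almost every regular point $t$ and every $0<s\le\min(t,1-t)$:*

(i) *If $g\notin\mathcal E([t-s,t+s])$, then some real order and some $b\le s$ give zero bias, and $R_n^*(t,s)\asymp n^{-1}$.*

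(ii) *In all cases,*

$$\limsup_{n\to\infty}\frac{n\log\log n}{\log n}\,R_n^*(t,s)\le\frac{\sigma^2}{2\pi s}.\tag{22}$$

*Proof.* The bias is continuous on the connected set $[2,\infty)\times(0,s]$ of pairs $(\kappa,b)$. So Theorem 1 gives (i).

If $g\in\mathcal E([t-s,t+s])$, we argue as in [12, Corollary 2]. By (7), $|\beta_k(t,s)|\le C^k/k!$. For even $k\sim(1+\varepsilon)\log n/(2\log\log n)$, the squared bias is $o(1/n)$. Now (4) gives (22), in this case even for $R_n$. ∎

With even orders only, the bias can change sign between consecutive orders without vanishing. We say that $t$ has a *reversal at $k$* if one of $\beta_k(t,\cdot)$ and $\beta_{k+2}(t,\cdot)$ is nonnegative on $(0,s]$ and the other is nonpositive there. As in Bernstein's work on regularly monotone functions [1], a sign pattern of this kind forces geometric decay.

**Lemma 8.** *Let $g$ be Lipschitz and $0<a<s$. There are $C$ and $\theta<1$, depending only on $g,a,s$, such that a reversal at $k$ implies*

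$$\int_0^a|\beta_k(t,b)|\,\frac{db}b\le C(a/s)^k,\tag{23}$$

*and implies that $g_t$ is within $C\theta^k$, in $L^2([t-a,t+a])$, of a polynomial of degree less than $k$.*

*Proof.* We may assume $\beta_k\ge0\ge\beta_{k+2}$. By (8), $W\ge0$ and $bW'\ge kW$. By (4), $|\beta_k(t,b)|\le C\sqrt k\,b$, so $W(s)\le C$. Hence $W(b)\le C(b/s)^k$. The integral in (23) equals $W(a)+k^*\int_0^aW\,db/b$, which proves (23).

For every even order, with or without a reversal, (8) gives

$$\beta_k^2-(k/k^*)^2\beta_{k+2}^2=(k^*+k)\,b\,(W^2)'+(k^{*2}-k^2)W^2.$$

Since $W(0+)=0$, the right side has a nonnegative integral against $db/b$ over every interval starting at $0$.

Fix $a<a_1<a_2<s$ and put $\vartheta=a_2/s$. Start from (23) for $a_2$ and iterate, using $k^*/k\le((k+2)/k)^2$. For all even $j\ge k$ this gives

$$\int_0^{a_2}\beta_j(t,b)^2\,\frac{db}b\le C(j/k)^4\sqrt k\,\vartheta^k.$$

We may assume that $k$ is large. Take an even $L\asymp\vartheta^{-k/7}$. Then some $b\in[a_1,a_2]$ satisfies $\sum_{k\le j\le L}\beta_j(t,b)^2\le CL^5\vartheta^k$.

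By (3), for even $j\ge2$ the coefficient of $\varphi_j$ in the even function $x\mapsto g_t(t+bx)$ is $2(\beta_{j+2}-\beta_j)/\varphi_j(0)$, where $|\varphi_j(0)|\asymp1$. By Jackson's theorem, the coefficients with $j\ge L$ have sum of squares $O(L^{-2})$. So the squared $L^2(w)$ distance of this function from the polynomials of degree less than $k$ is

$$O(L^5\vartheta^k+L^{-2})=O(\vartheta^{2k/7}).$$

Finally, $w$ is bounded below on $|x|\le a/a_1$. ∎

**Theorem 3.** *Let $g$ be Lipschitz on $[0,1]$. For almost every regular point $t$ and every $0<s\le\min(t,1-t)$, at least one of the following holds:*

(i) *for infinitely many even $k$ there is $0<b\le s$ with $\beta_k(t,b)=0$, and hence $R_n(t,s)\asymp n^{-1}$;*

(ii) *$g\in\mathcal Q([t-a,t+a])$ for every $0<a<s$.*

*In both cases,*

$$\liminf_{n\to\infty}\frac{n}{\log n}\,R_n(t,s)\le\frac{e\,\sigma^2}{2\pi s}.\tag{24}$$

*Proof.* In case (i), (24) is clear. If (i) fails, then $\beta_k(t,\cdot)$ has a constant sign for each large $k$. If this sign is eventually independent of $k$, Theorem 1 gives $g\in\mathcal E([t-s,t+s])$. Then (ii) holds, and the proof of Theorem 2 gives (24). So we may assume that $t$ has infinitely many reversals.

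At a reversal $k$, apply (23) with $a=s/e$. For fixed $0<\varepsilon<1$, it yields $b\in[(1-\varepsilon)s/e,\,s/e]$ with $|\beta_k(t,b)|\le Ce^{-k}$. Take $n=\lfloor e^{2k}\rfloor$ in (2) and use (4). This proves (24).

For (ii) we may take $s$ rational, since a reversal persists when $s$ is decreased. Let $E_k$ be the closed set of points of $[s,1-s]$ with a reversal at $k$. Let $J$ be a closed interval with rational endpoints. By the Borel–Cantelli lemma, almost no point lies in infinitely many of those sets $E_k\cap J$ that have measure less than $k^{-2}$. Discard these null sets, for all $J$.

Given $a<s$ and a small $\varepsilon>0$, choose $J\subset[t-\varepsilon,t+\varepsilon]$ containing $t$. Then $|E_k\cap J|\ge k^{-2}$ for infinitely many $k$. For such $k$, divide $J$ into $\lceil\theta^{-k/2}\rceil$ equal parts, with $\theta$ from Lemma 8. One part contains points $t_1,t_2\in E_k$ such that $\tau=2(t_2-t_1)$ satisfies

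$$k^{-2}\theta^{k/2}\le\tau\le2\theta^{k/2}.$$

Put $I=[t-a+4\varepsilon,t+a-4\varepsilon]$. By (20) and Lemma 8, $g(x+\tau)-g(x)$ is within $C\theta^k$, in $L^2(I)$, of a polynomial of degree less than $k$. After integration, $\tau^{-1}\int_x^{x+\tau}g$ is within $Ck^2\theta^{k/2}$, uniformly on $I$, of a polynomial of degree at most $k$. This average is also within $C\tau$ of $g$. Hence $g\in\mathcal Q(I)$, and (ii) follows because $a$ and $\varepsilon$ are arbitrary. ∎

A function in $\mathcal Q(I)$ that vanishes on a subinterval vanishes on $I$ [1]. So if a $\mathcal C^2$ function is a polynomial on some subinterval, however short, then the rate $n^{-1}$ holds at almost every $t$ for which $(t-s,t+s)$ meets that subinterval.

In density estimation on the line the bandwidth is unrestricted, and even orders suffice.

**Corollary 1.** *Let $f$ be a bounded continuous density on $\mathbb R$, estimated from $n$ independent observations with kernel $K_k$, $k$ even, and any bandwidth $b>0$. At almost every regular point $t$ with $f(t)>0$, the infimum of the MSE over $(k,b)$ is $O(1/n)$. If the characteristic function of $f$ is not compactly supported, then at almost every such point infinitely many orders $k$ have an exactly unbiased bandwidth.*

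*Proof.* The variance is at most $\|f\|_\infty V(K_k)/(nb)$, so an unbiased pair gives the rate $n^{-1}$. We have $\beta_k(t,b)\to-f(t)$ as $b\to\infty$. If no $k\ge k_0$ has an unbiased bandwidth, then all these biases are negative. Apply Theorem 1 on an increasing sequence of intervals. Outside a null set of $t$, it shows that $f$ is entire of exponential type. By the Paley–Wiener theorem, its characteristic function is then supported in some $[-\Omega,\Omega]$.

In that case $|f^{(k)}|\le C\Omega^k$, so $|\beta_k(t,b)|\le C(eb\Omega/(2k))^k$ by (4) and (7). Take $b=k/(e\Omega)$ and $k\ge\log n$. ∎

## 5. Sharpness of the Results

Let $\hat K_k(u)=\int K_k(x)\cos ux\,dx$ and $h_k(u)=E\cos(uX_k)$. By (7),

$$1-\hat K_k(u)=|B_k|\,u^k\,h_k(u)/k!.\tag{25}$$

**Lemma 9.** *We have $h_k>0$ on $\mathbb R$. There is $C_0\ge1$ such that $|\hat K_k(u)|\le C_0$ and $|\hat K_k'(u)|\le C_0u^{-1/3}$ for all $k$ and $u>0$.*

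*Proof.* Put $\nu=k-1+\lambda$. By (5) and Poisson's integral,

$$-\hat K_k'(u)=\frac{|B_k|u^{k-1}}{(k-1)!}\int\rho_k(x)\cos ux\,dx=c_ku^{-\lambda}J_\nu(u).$$

Since $\hat K_k(0)=1$ and $\hat K_k(\infty)=0$, Weber's integral [18] gives $c_k=2^\lambda\Gamma(k/2+\lambda)/\Gamma(k/2)\asymp k^\lambda$.

We use the following facts:

* The areas of the successive arches of $J_\nu$ decrease strictly [5].
* $|J_\nu(u)|\le\min(\nu^{-1/3},u^{-1/3})$ [11].
* $\int_0^\infty J_\nu=1$, and the first two positive zeros $j_1,j_2$ of $J_\nu$ are $\nu+O(\nu^{1/3})$ [18].

They imply

$$0<\int_0^uJ_\nu\le\int_0^{j_1}J_\nu\le1+\int_{j_1}^{j_2}|J_\nu|\le C.$$

Integration by parts now gives $\int_0^uv^{-\lambda}J_\nu(v)\,dv>0$. So $h_k>0$ by (25).

For $u\le k/2$, both $1-\hat K_k(u)$ and $\hat K_k'(u)$ are $O((e/4)^k)$, by (4). For $u\ge k/2$, the factor $c_ku^{-\lambda}$ is bounded and decreasing. This gives the bound on $\hat K_k'$, and the second mean value theorem gives the bound on $\hat K_k$. ∎

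**Theorem 4.** *Let $\varepsilon>0$. In each statement, $s$ is any number in $(0,\min(t,1-t)]$.*

(i) *For $g(x)=\sin\pi x$ and every $t\in(0,1)$, the expression in (22) converges to $\sigma^2/(2\pi s)$.*

(ii) *For $g(x)=1/(2-x)$ and every $t\in(0,1)$, $R_n(t,s)\ge c\log n/n$.*

(iii) *There is a nowhere analytic $g\in\mathcal C^\infty([0,1])$ such that $nR_n(t,s)\to\infty$ for all $t$ in a set of measure greater than $1-\varepsilon$.*

(iv) *Given $r_n\to0$, there is $g\in\mathcal C([0,1])$ such that, for all $t$ in a set of measure greater than $1-\varepsilon$, every bias is strictly positive and $R_n^*(t,s)\ge r_n$ for all large $n$.*

*Proof.* (i) By (7), $\beta_k(t,b)=-|B_k|(\pi b)^kh_k(\pi b)\sin(\pi t)/k!$. Here $h_k(\pi b)\ge\frac12$, because $b\le\frac12$ and $EX_k^2\le\frac14$. Hence $|\beta_\kappa(t,b)|\ge(cb/\kappa)^{\kappa+2}$ for all real orders.

If $\mathrm{MSE}_n(\kappa,b)\le\log n/n$, the variance forces $\kappa/b\le C\log n$. The bias then forces $\kappa\ge(1-o(1))\log n/(2\log\log n)$. With (4), this gives the lower bound. The upper bound is in the proof of Theorem 2.

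(ii) Since $g^{(k)}\ge2^{-k-1}k!$, (7) gives $|\beta_k(t,b)|\ge(cb)^k\ge e^{-Ck/b}$. Therefore $R_n\ge\inf_{u>0}(e^{-2Cu}+cu/n)$, which is of order $\log n/n$.

(iii) Given integers $N\ge1$ and $r\ge0$, and $\delta>0$, we first construct a polynomial $P$ of even degree $M>r$ and a compact set $T\subset(0,1)$ with $|T|>1-\delta$. They will satisfy, in the uniform norm on $[0,1]$,

$$\|P-\cos(N\,\cdot)\|\le\tfrac14,\qquad\|P^{(j)}\|\le2N^j\quad(j\le r),\tag{26}$$

$$E\,P^{(k)}(t+bX_k)\ne0\qquad(2\le k\le M,\ t\in T,\ 0\le b\le\min(t,1-t)).\tag{27}$$

Choose $T$ to avoid the countable set on which $|\cos Nt|\,e^{-2Nt}$ belongs to $\Lambda=\{0,1,\frac12,\frac14,\dots\}$. By compactness, $|\pm\cos Nt+ve^{2Nt}|$ is bounded away from $0$ for $t\in T$ and $v\in\Lambda$. For $G(x)=\cos Nx+2^{-m}e^{2Nx}$,

$$N^{-k}E\,G^{(k)}(t+bX_k)=\pm h_k(bN)\cos Nt+2^{k-m}h_k(2ibN)\,e^{2Nt}.$$

Both factors $h_k$ tend to $1$ as $k\to\infty$, uniformly in $b\le1$. So there is $k_1$, independent of $m$, such that this expression is nonzero for $t\in T$ and $k_1\le k\le m$. For large $m$ it is also nonzero for $k<k_1$, because $h_k>0$.

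Let $P$ be the Maclaurin polynomial of $G$ of even degree $M$. If $m$ and then $M$ are large, (26) holds, and (27) holds for $k\le m$. All Maclaurin coefficients of index greater than $m$ are positive. So $P^{(k)}>0$ on $[0,1]$ for $m<k\le M$, which completes (27).

Now put $M_0=0$, and construct $P_i,M_i,T_i$ successively from $N_i$, $r=M_{i-1}$ and $\delta=2^{-i}\varepsilon$. Let

$$g=\sum_{i\ge1}e^{-\sqrt{N_i}}P_i.$$

By (26), a large $N_i\ge M_{i-1}^2$ makes the $\mathcal C^{M_{i-1}}$ norm of the $i$th term as small as we wish. We can thus ensure that $g\in\mathcal C^\infty$. For $M_{i-1}<k\le M_i$, the terms before the $i$th do not contribute to $g^{(k)}$. By (27) and compactness, we can ensure that the later terms do not cancel the $i$th in (7) for $t\in T_i$. Then no bias of even order vanishes on $\bigcap T_i$, and $nR_n\to\infty$ there by the argument for (21).

We can also ensure that the sum of the terms from the $i$th on is within $\frac12e^{-\sqrt{N_i}}$ of $e^{-\sqrt{N_i}}\cos N_ix$. Fix a subinterval. Counting sign changes shows that, for some $c>0$ and all large $i$, no polynomial of degree at most $cN_i$ approximates $g$ on it with error less than $\frac12e^{-\sqrt{N_i}}$. Analytic functions admit geometric approximation, so $g$ is nowhere analytic.

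(iv) The construction is a stopped Riesz product, suggested by Katznelson's series with positive partial sums [10]. Let $a=1/(2C_0)$, and choose $\theta$ with

$$\int_0^1(1+a\cos2\pi x)^{1/2}dx<\theta<1.$$

Choose $D$ with $D^{-1/2}\sum_{j\ge0}\theta^{j/2}<\varepsilon$. Define smooth functions of period $1$ by

$$g_0=1,\qquad g_{j+1}=g_j+\Delta_j,\qquad\Delta_j=a\,\chi_j\,g_j\cos2\pi N_jx.$$

Here $\chi_j$ is smooth and periodic with values in $[0,1]$. It equals $1$ where $g_j\le D\theta^j$ and $0$ where $g_j\ge2D\theta^j$. Then $g_j\ge2^{-j}$ and $|\Delta_j|\le D\theta^j$. So $g_j$ converges uniformly to a continuous function $g$.

Let $\mathcal K$ denote smoothing with $K_k$ at a bandwidth $b\le1$. Put $\varepsilon_j=4^{-j-2}$ and $L_0=0$. Once $g_j$ is known, for $j\ge1$, use (25) and Lemma 9 to choose $L_j>L_{j-1}+1$ such that

$$\|\mathcal Kg_j-g_j\|\le\varepsilon_j\qquad\text{if }k/b\ge L_j.$$

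Next choose the integer $N_j$ so large that

$$\|\mathcal K\Delta_j-\hat K_k(2\pi bN_j)\Delta_j\|\le\varepsilon_j\ \text{ for all }k,b,\qquad\|\mathcal K\Delta_j\|\le\varepsilon_j\ \text{ if }k/b\le L_j.$$

To see that the first condition can be met, expand $\chi_jg_j$ in its absolutely convergent Fourier series. By Lemma 9, for fixed $m$ the differences $\hat K_k(2\pi b(N+m))-\hat K_k(2\pi bN)$ are bounded and tend to $0$ as $N\to\infty$, uniformly in $k$ and $b\le1$. The second condition then follows from the Riemann–Lebesgue lemma.

For $L_j\le k/b<L_{j+1}$ we obtain

$$\mathcal Kg\ge(1-C_0a)g_j-2\varepsilon_j-\sum_{i>j}\varepsilon_i\ge2^{-j-2}.\tag{28}$$

Let $\Pi_j=\prod_{i<j}(1+a\cos2\pi N_ix)$. Taking each $N_j$ large enough, we also have $\int_0^1\Pi_j^{1/2}\le\theta^j$. By Markov's inequality, the set where $\Pi_j\le D\theta^j$ for all $j$ has measure greater than $1-\varepsilon$. On this set $g_j=\Pi_j$ by induction, and so $g=0$. There (28) is a positive lower bound for the bias.

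If $\mathrm{MSE}_n(\kappa,b)\le1$, then $(\kappa+2)/b\le Cn$, where $C$ depends only on $\sigma$. Hence, on the same set, $R_n^*\ge4^{-j-2}$ whenever $L_j\le Cn<L_{j+1}$. It remains to take each $L_j$, $j\ge1$, so large that $r_n\le4^{-j-2}$ for $n\ge L_j/C$. ∎

Theorems 1 and 4(iv) leave a gap between continuity and smoothness of order $1+\eta$. We do not know whether Theorem 1 holds at almost every point of every Lipschitz function. The best constant in (24) is also open.
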